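# A Performance Guarantee for Nuclear Norm Minimization That Holds for Every Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frobenius error bounds for nuclear norm minimization rest on assumptions about the measurements, such as restricted isometry or incoherence. In the worst case some assumption is necessary, since the solution can be much larger than the measured matrix. We show that none is necessary when the singular vectors of the matrix are random on one side. For every linear operator that is $d$ measurements short of determining an $m\times n$ matrix, $m\geq n$, the squared error is at most a universal constant times the energy of the $d/m$ leading singular values. The bound is optimal, and it extends to ellipsoidal constraints and Gaussian noise. For a Gaussian matrix, nuclear norm minimization is therefore within a constant of the best decoder for every operator. The same price is paid in low-rank recovery by an operator that is $d$ measurements short of a restricted isometry.

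# 1 Introduction

Rank minimization seeks the simplest matrix consistent with observations $b=\mathcal AX+\nu$. Here $\mathcal A:\mathbb C^{m\times n}\to\mathbb C^p$ is linear and $\nu$ is noise. Its standard convex relaxation [FHB01] is

$$\text{P:}\qquad \min_{Y\in\mathbb C^{m\times n}}\ \|Y\|_*\quad\text{subject to}\quad\|\mathcal AY-b\|_2\le\epsilon .$$

Recht, Fazel, and Parrilo [RFP10] proved exact recovery of low-rank matrices under a restricted isometry condition. Lee and Bresler [LB09] asked how well a solution $X^\star$ approximates a general matrix $X$. Under a condition on the isometry constant of order $3r$, and for $\|\nu\|_2\le\epsilon$, they stated that

$$\|X^\star-X\|_F\le K_0\|X-X_r\|_F+K_1\epsilon,\tag{1}$$

where $X_r$ is the best rank-$r$ approximation of $X$.

This inequality does not hold for all $X$. Its derivation uses $\|X-X_r\|_*\le\sqrt r\|X-X_r\|_F$, and Proposition 2.4 below gives a counterexample. A general obstruction to uniform bounds of this type is due to Cohen, Dahmen, and DeVore [CDD09]. The valid uniform bound has $\|X-X_r\|_*/\sqrt r$ in place of $\|X-X_r\|_F$ [FCRP08], [CZ14].

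Frobenius bounds, and bounds that tolerate an underestimated noise level, were later obtained for particular random operators through the quotient property [Woj10]. They cover Gaussian measurements [CP11], Pauli measurements with a polylogarithmic loss [Liu11], and rank-one measurements [KKM20]. In the other direction, matrix completion can be badly conditioned under adversarial noise [KS21].

Inequality (1) suggests a question that these results leave open. At $r=0$ its hypothesis is empty, and its first term asserts that nuclear norm minimization never greatly amplifies a matrix, whatever is measured. This too fails in the worst case. If only the trace of $I_n$ is observed, then $ne_1e_1^H$ is a solution, with $\sqrt n$ times the Frobenius norm of $I_n$. The question is whether some operator can amplify *most* matrices with a given spectrum.

We prove that no operator can, and we determine how the error decreases as the number of missing measurements goes to zero. To our knowledge, this is the first Frobenius guarantee with a dimension-free constant that applies to every operator. The same argument gives a valid form of (1), which remains in force after measurements are removed and restricted isometry is lost.

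The difficulty is that $X^\star$ need not be unique, and has no useful Lipschitz bound as a function of $X$. We work instead with the optimal value of P, which is convex and even. The main step is an inequality for such functions that bounds the gain from a low-rank shift, with bounds that are summable over all scales of the shift.

Several ideas come from elsewhere. The combination of infimal convolution with concentration is in the spirit of Maurey [Mau91]. Kur, Putterman, and Rakhlin [KPR23] combined a covering with concentration to bound the variance of least squares, where the estimator is Lipschitz. Our use of complex phases is related to the complex convexity of the trace class [DGT84].

# 2 Performance Guarantee

Assume $m\ge n$. We call $X=U\Sigma V^H$ *randomly oriented* if the nonnegative diagonal matrix $\Sigma\in\mathbb R^{n\times n}$ and the unitary matrix $V$ are fixed, and $U$ is uniformly distributed among the $m\times n$ matrices with orthonormal columns. This is a one-sided version of the random orthogonal model [CR09]. The operator may depend on $\Sigma$ and $V$.

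Let $\mathcal A$ be onto, with singular values $\alpha_1\ge\dots\ge\alpha_p>0$, and put $\alpha_0=\infty$. The noise is independent of $U$ and has independent $\mathcal{CN}(0,\zeta^2)$ entries, $\zeta\ge0$. When $\zeta=0$, surjectivity is no restriction, since $\mathbb C^p$ can be replaced by the range. The radius $\epsilon\ge0$ is arbitrary and need not bound the noise. Define

$$\eta=\frac{\zeta\sqrt{mn}}{\alpha_p},\qquad \|X\|_{[k]}^2=\int_0^k\sigma_{\lceil t\rceil}(X)^2\,dt\quad(0<k\le n),$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. For integer $k$ we have $\|X\|_{[k]}=\|X_k\|_F$. The letter $C$ denotes universal constants.

**Theorem 2.1** *Let $X$ be randomly oriented, and let $d$ be an integer with $\max\{1,mn-p\}\le d\le mn$. With probability at least $1-2e^{-m}-e^{-d}$, every solution of P satisfies*

$$\|X^\star-X\|_F\le C\Big(\|X\|_{[d/m]}+\frac{\epsilon}{\alpha_{mn-d}}+\eta\Big).\tag{2}$$

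The choice $d=mn$ gives $\|X^\star\|_F\le C(\|X\|_F+\eta)$ for every operator and every radius. For example, the minimum nuclear norm interpolant of pure noise has mean squared entry at most $C\zeta^2$, for any set of sampled coefficients in any orthonormal basis.

The first term of (2) is optimal for every spectrum. Let $d=mk$ with $k$ an integer, and let $\mathcal A$ observe the last $n-k$ columns of $XV$. Negating the first $k$ columns of $U$ changes neither its law nor the data. Every decoder therefore has mean squared error at least $\|X_k\|_F^2$. For Gaussian matrices, optimality holds for each operator separately.

**Corollary 2.2** *Let $X$ have independent $\mathcal{CN}(0,1)$ entries, and let $\epsilon=\zeta=0$. For every linear operator $\mathcal A$ and every measurable choice of solution,*

$$\mathbb E\|X^\star-X\|_F^2\le C\inf_{D}\ \mathbb E\|D(\mathcal AX)-X\|_F^2=C\dim\ker\mathcal A,$$

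*where the infimum is over all decoders $D$.*

When $p$ is far below $mn$, Theorem 2.1 gives stability but not recovery, which is impossible for a general operator. For recovery, it suffices to count the measurements missing from a restricted isometry. Let $\delta_r(\mathcal A)$ be the least $\delta$ such that $\big|\|\mathcal AY\|_2^2-\|Y\|_F^2\big|\le\delta\|Y\|_F^2$ whenever $\operatorname{rank}(Y)\le r$. Let $\beta$ be the least number $\ge1$ such that $\|\mathcal AY\|_2\le\beta\|Y\|_F$ whenever $\operatorname{rank}(Y)\le\lceil p/m\rceil$.

**Theorem 2.3** *Let $1\le r\le n$. There is a universal integer $C_0$ such that the following hold.*

*(a) Suppose $\delta_{2r}(\mathcal A)\le0.31$ and $Z$ is randomly oriented. With probability at least $1-2e^{-m}$, for all $X=X_0+Z$ with $\operatorname{rank}(X_0)\le r$, every solution of P satisfies*

$$\|X^\star-X\|_F\le C\big(\beta(\|Z\|_F+\eta)+\epsilon\big).$$

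*(b) Suppose $1\le d\le mn$, and some linear $\mathcal A':\mathbb C^{m\times n}\to\mathbb C^d$ gives $\delta_{C_0r}((\mathcal A,\mathcal A'))\le1/2$. Let $X$ be randomly oriented. With probability at least $1-3e^{-m}-e^{-d}$, every solution of P satisfies*

$$\|X^\star-X\|_F\le C\big(\beta(\|X-X_r\|_F+\eta)+\|X\|_{[d/m]}+\epsilon\big).$$

In (a), $X_0$ may depend on $Z$, so we may take $X_0=X_r$ for a randomly oriented $X$. The hypothesis of (a) follows from the condition $\delta_{3r}<1/(1+4/\sqrt3)$ of [LB09]. The factor $\beta$ is bounded, for instance, when $p=O(mr)$ or when $\mathcal A$ has bounded norm.

In (b), the decoder uses neither $\mathcal A'$ nor the missing data, and $\ker\mathcal A$ may contain rank-one matrices. For a well-conditioned matrix of rank $r$, each missing measurement adds $O(1/(mr))$ to the relative squared error.

The next example disproves (1). It also shows that the factor $\beta$ in (a) can be attained.

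**Proposition 2.4** *Let $m=n>20001r$. There are an operator with $\delta_{3r}\le0.27$ and $\beta\le\sqrt{n/r}$, and a rank-$r$ matrix $X_0$, with the following property. Let $Q$ be Haar unitary, $X=X_0+Q$, and $\epsilon=\zeta=0$. With probability at least $0.99$, every solution of P satisfies*

$$\|X^\star-X\|_F\ge\frac{\sqrt{n/r}}{2001}\,\|Q\|_F\ge\frac{\sqrt{n/r}}{2001}\,\|X-X_r\|_F.$$

**Remark 2.5** The vector analogue of Theorem 2.1 is false. Let $M=3^q$. Take as the columns of $A\in\mathbb R^{q\times N}$ $M$ copies of each coordinate vector, together with $z/\|z\|_1$ for all nonzero $z\in\{0,\pm1\}^q$. For standard Gaussian $x$, symmetry shows that the entries of $b=Ax$ are independent, with variance at least $M$. With probability tending to one, at least $q/4$ of them exceed $\sqrt M$ in magnitude. Let $z$ record the signs of these entries.

All columns have unit $\ell_1$ norm, so the splitting $b=\sqrt Mz+(b-\sqrt Mz)$ gives a representation of minimum $\ell_1$ norm. One of its coefficients is at least $q\sqrt M/4$, which is of order $\sqrt{\log N}\,\|x\|_2$.

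# 3 Proof of Performance Guarantee

We write $\langle\cdot,\cdot\rangle$ for the real part of the usual inner product, and $\|\cdot\|$ for the spectral or operator norm. Let $\mathsf C_tY$ be obtained from $Y$ by replacing each singular value $\sigma$ with $\min(\sigma,t)$, and let $\mathsf S_tY=Y-\mathsf C_tY$. The map $\mathsf C_t$ is the Frobenius projection onto the spectral norm ball of radius $t$.

By absorbing $V$ into $\mathcal A$, we may assume $V=I$. Write $\nu=\zeta\sqrt m\,g$, where $g$ has independent $\mathcal{CN}(0,1/m)$ entries. We regard $\omega=(U,g)$ as a point of the Euclidean space $\mathcal H=\mathbb C^{m\times n}\times\mathbb C^p$, with norm $|\cdot|$. Its covariance is $I/m$, and its law is invariant under multiplication by $i$.

Let $\mathcal B=\zeta\sqrt m\,\mathcal A^\dagger$, so that $\sqrt n\|\mathcal B\|=\eta$. Define a linear map on $\mathcal H$ by $\mathcal L(U,g)=U\Sigma+\mathcal Bg$, and put

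$$K=\{H:\|\mathcal AH\|_2\le\epsilon\},\qquad\phi(Y)=\min_{H\in K}\|Y+H\|_*,\qquad f=\phi\circ\mathcal L.$$

The feasible set of P is $\mathcal L\omega+K$, and its optimal value is $f(\omega)$. The function $\phi$ is convex, even, nonnegative, and 1-Lipschitz in the nuclear norm. Also

$$\|\mathcal Lx\|_*\le(\|\Sigma\|_F+\eta)|x|\qquad(x\in\mathcal H),\tag{3}$$

so $f$ is $(\|\Sigma\|_F+\eta)$-Lipschitz.

**Lemma 3.1** *There are universal $c_0,c_1>0$ such that, for all measurable $S\subset\mathcal H$ and $t\ge0$,*

$$\mathbb P(\omega\in S)\ \mathbb P(\operatorname{dist}(\omega,S)\ge t)\le e^{-c_0mt^2}.\tag{4}$$

*Moreover, if $q\ge1$ and $\Pi$ is an orthogonal projection of complex rank at most $mq$, then $\mathbb P(|\Pi\omega|>c_1\sqrt q)\le e^{-2m}$.*

**Proof** Haar measure on the $m\times m$ unitary group, with the Frobenius metric, satisfies a logarithmic Sobolev inequality with constant $C/m$ [MM13]. So does the law of $g$, and hence so does their product. Herbst's argument gives $\mathbb Ee^{u(F-\mathbb EF)}\le e^{Cu^2/m}$ for 1-Lipschitz $F$ and real $u$.

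Take $F=\operatorname{dist}(\cdot,S)$. For $u>0$, the left side of (4) is at most $e^{-ut}\,\mathbb Ee^{uF}\,\mathbb Ee^{-uF}$. Optimizing $u$ proves (4). For the second claim, apply (4) to $\{|\Pi\omega|\le\sqrt{2q}\}$, which has probability at least $1/2$ by Markov's inequality. ∎

The next lemma says that a convex function is smooth at each scale up to an error, and that these errors are summable at every point.

**Lemma 3.2** *Let $f$ be a finite, even, convex function on $\mathcal H$. Let $\mathcal T$ be linear with $\|\mathcal T\|\le\tau$, where $\tau>0$, and let $s_j=2^{-j}/\tau$. There are even continuous functions $e_s\ge0$ such that, for $0<s\le1/\tau$ and all $x,x'$,*

$$f(x)+f(x')-2f\big(\tfrac{x+x'}2\big)\le e_s(x)+e_s(x')+\frac{|x-x'|^2}{s},\tag{5}$$

*and*

$$\sum_{j\ge0}\frac{e_{s_j}(x)}{s_j}\le\operatorname{dist}(\mathcal Tx,\partial f(x))^2.\tag{6}$$

**Proof** Let $x_s$ minimize $f(z)+|z-x-s\mathcal Tx|^2/(2s)$ over $z$. Put $v_s=(x-x_s)/s$ and $w_s=\mathcal Tx+v_s$. Then $w_s\in\partial f(x_s)$. Define

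$$e_s(x)=f(x)-f(x_s)-\langle w_s,x-x_s\rangle\ge0 .$$

This function is even and continuous. The subgradient inequality reads

$$f(z)\ge f(x)-e_s(x)+\langle w_s,z-x\rangle\qquad\text{for all }z.\tag{7}$$

The identity minus a proximal map is nonexpansive, so $x\mapsto w_s$ is Lipschitz with constant $1/s+\tau\le2/s$. Apply (7) at $x$ and at $x'$, with $z$ their midpoint, and add. This proves (5).

For (6), fix $x$ and set

$$D(s)=\frac1s\max_z\Big\{f(x)-f(z)+\langle\mathcal Tx,z-x\rangle-\frac{|z-x|^2}{2s}\Big\}.$$

For every $w\in\partial f(x)$ we have $0\le D(s)\le|w-\mathcal Tx|^2/2$. The maximum is attained at $x_s$, which gives the equality below. The inequality below follows from (7):

$$D(s)=\frac{e_s(x)}s+\frac{|v_s|^2}2,\qquad D(2s)\le\frac{e_s(x)}{2s}+\frac{|v_s|^2}2 .$$

Hence $e_s(x)/s\le2(D(s)-D(2s))$, and the sum in (6) telescopes. ∎

We apply this lemma to $f=\phi\circ\mathcal L$, with

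$$\mathcal T(U,g)=(U\Sigma^\tau,0),\qquad\Sigma^\tau=\mathsf C_\tau\Sigma .$$

**Proposition 3.3** *There is a universal $\Lambda\ge1$ with the following property. Suppose $\tau>0$ and $\max\{\|\Sigma\|,\eta\}\le\tau\sqrt n$, and put $\lambda_j=\Lambda/s_j=2^j\Lambda\tau$. On an event $\mathcal E$ of probability at least $1-e^{-m}$, for all $j\ge0$ and all matrices $Y$,*

$$f(\omega)-\phi(\mathcal L\omega-Y)\le e_{s_j}(\omega)+\tfrac1{20}\|Y\|_*+\lambda_j\operatorname{rank}(Y).\tag{8}$$

**Proof** Fix $Y$, $s=s_j$ and $t>0$, and let

$$S=\{x:f(x)-\phi(\mathcal Lx-Y)-e_s(x)\ge t\}.$$

If $x\in S$ and $x'\in-S$, then evenness, convexity and (5) give

$$\begin{aligned}2t&\le f(x)+f(x')-\phi(\mathcal Lx-Y)-\phi(\mathcal Lx'+Y)-e_s(x)-e_s(x')\\&\le f(x)+f(x')-2f\big(\tfrac{x+x'}2\big)-e_s(x)-e_s(x')\le|x-x'|^2/s.\end{aligned}$$

The sets $S$ and $-S$ are thus at distance at least $\sqrt{2st}$. They have equal probability, so (4) yields

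$$\mathbb P(\omega\in S)\le e^{-c_0mst}.\tag{9}$$

Products of $1/80$-nets of the unit spheres of $\mathbb C^m$ and $\mathbb C^n$ give a $1/40$-net $\mathcal N$, in nuclear norm, of the rank-one matrices of unit norm. Its size is at most $e^{21m}$. For each $J\ge1$, apply (9) with $t=\lambda_jJ/40$ to all matrices $\lambda_j(\psi_1+\dots+\psi_J)$ with $\psi_l\in\mathcal N$. If $\Lambda\ge1240/c_0$, the total failure probability for a given $j$ is at most

$$\sum_{J\ge1}e^{21mJ-31mJ}\le2e^{-10m}.$$

Given an arbitrary $Y$, round its singular values down to multiples of $\lambda_j$. The result is $\lambda_j$ times a sum of $J\le\|Y\|_*/\lambda_j$ unit rank-one matrices. Replace each of them by a net point. The total change in nuclear norm is at most $\lambda_j\operatorname{rank}(Y)+\lambda_jJ/40$. Since $\phi$ is 1-Lipschitz, (8) follows for this $j$. The case $J=0$ uses only $e_s\ge0$.

Take a union bound over $j<2n$. Require also $\|g\|_2\le c_1\sqrt n$, which fails with probability at most $e^{-2m}$. Then

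$$f(\omega)\le n\|\Sigma\|+\eta\|g\|_2\le(1+c_1)n^{3/2}\tau.$$

If $\Lambda\ge1+c_1$, this is at most $\lambda_j$ for all $j\ge2n$, and (8) is then trivial. Finally, $4ne^{-10m}+e^{-2m}\le e^{-m}$. ∎

This controls the large singular values of all approximate minimizers.

**Corollary 3.4** *On $\mathcal E$, let $Y$ be feasible for P with $\|Y\|_*\le f(\omega)+\gamma$. Then $Y=Y'+Y''$, where*

$$\|Y'\|_*\le\tfrac{20}{19}\gamma,\qquad\|Y''\|_*\le f(\omega),\qquad\|\mathsf S_{2\Lambda\tau}Y''\|_F^2\le5\Lambda\operatorname{dist}(\mathcal T\omega,\partial f(\omega))^2 .$$

**Proof** Let $l$ be the number of singular values of $Y$ above $2\lambda_j$. Feasibility gives $\phi(\mathcal L\omega-Y_l)\le\|Y\|_*-\|Y_l\|_*$. Applying (8) to $Y_l$, we obtain $\frac{19}{20}\|Y_l\|_*-\lambda_jl\le\gamma+e_{s_j}(\omega)$. Therefore

$$\|\mathsf S_{2\lambda_j}Y\|_*\le\tfrac{20}{19}(\gamma+e_{s_j}(\omega)).$$

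Choose $\mu\ge0$ with $\|\mathsf S_\mu Y\|_*=\min\{\frac{20}{19}\gamma,\|Y\|_*\}$, and set $Y'=\mathsf S_\mu Y$ and $Y''=\mathsf C_\mu Y$. The first two claims are immediate.

Since $\|\mathsf S_tY''\|_*=(\|\mathsf S_tY\|_*-\|Y'\|_*)_+$, we have $\|\mathsf S_{2\lambda_j}Y''\|_*\le\frac{20}{19}e_{s_j}(\omega)$. Hence

$$\|\mathsf S_{2\lambda_0}Y''\|_F^2=2\int_{2\lambda_0}^\infty\|\mathsf S_tY''\|_*\,dt\le\frac{80}{19}\sum_{j\ge0}\lambda_je_{s_j}(\omega),$$

and (6) completes the proof. ∎

Next we turn a covering of the possible errors $H=X^\star-X$ into an error bound.

**Proposition 3.5** *There is a universal $\theta\in(0,1)$ with the following property. Let $1\le d\le mn$, let $R>0$ satisfy $R\ge\|X\|_{[d/m]}+\eta$, and let $\mathcal F$ be an event. Suppose that for every $\rho\ge C_*R$, the errors with $\|H\|_F\le\rho$ that occur on $\mathcal F$ are covered by at most $e^{C_*d}$ fixed sets of Frobenius diameter at most $\theta\rho$.*

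*Then, with probability at least $\mathbb P(\mathcal F)-e^{-m}-e^{-d}$, every solution has $\|H\|_F\le AR$, where $A$ depends only on $C_*$.*

**Proof** Put $k=d/m$ and $\tau=R/\sqrt k$. Then $\max\{\|\Sigma\|,\eta\}\le\tau\sqrt n$, so Proposition 3.3 applies. Also $\sigma_{\lceil k\rceil}(X)\le\tau$, which gives $\|\Sigma-\Sigma^\tau\|_F\le\|X\|_{[k]}$. Define

$$\chi(H)=\langle\mathsf C_\tau H,H\rangle=\|\mathsf C_\tau H\|_F^2+\tau\|\mathsf S_\tau H\|_*\le\|H\|_F^2 .$$

*Step 1: on $\mathcal E$, the quantity $\chi(H)$ controls $\|H\|_F$.* By optimality, there is a subgradient $W$ of the nuclear norm at $X^\star$ such that

$$\langle W,Y-X^\star\rangle\ge0\quad\text{for all feasible }Y.\tag{10}$$

We have $\|W\|\le1$. Moreover $Wy=x$ and $W^Hx=y$ for each pair $x,y$ of left and right singular vectors of $X^\star$ with nonzero singular value. By (10), $W\in\partial\phi(\mathcal L\omega)$, so $\mathcal L^*W=(W\Sigma,\mathcal B^*W)$ belongs to $\partial f(\omega)$. Put $\ell=|\mathcal L^*W-\mathcal T\omega|$.

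Let $D=\mathsf C_\tau X^\star-\mathsf C_\tau X$, so that $\|D\|\le2\tau$. Projections are firmly nonexpansive, and thus

$$\|D\|_F^2\le\langle D,H\rangle\le\|D\|_F\|\mathsf C_\tau H\|_F+2\tau\|\mathsf S_\tau H\|_* .$$

This implies $\|D\|_F^2\le4\chi(H)$.

Write $\operatorname{abs}(Y)=(Y^HY)^{1/2}$. This map is $\sqrt2$-Lipschitz in the Frobenius norm [AY81], and

$$(W-U)\Sigma^\tau=W\big(\operatorname{abs}(\mathsf C_\tau X)-\operatorname{abs}(\mathsf C_\tau X^\star)\big)+D .$$

Consequently

$$\ell\le(1+\sqrt2)\|D\|_F+\|\Sigma-\Sigma^\tau\|_F+\eta\le5\sqrt{\chi(H)}+R.\tag{11}$$

Corollary 3.4 with $\gamma=0$ gives

$$\|\mathsf S_{2\Lambda\tau}X^\star\|_F^2\le5\Lambda\ell^2.\tag{12}$$

Let $t=(2\Lambda+1)\tau$. The matrix $\mathsf C_{2\Lambda\tau}X^\star-\mathsf C_\tau X$ has spectral norm at most $t$, so $\|\mathsf S_tH\|_F\le\sqrt{5\Lambda}\,\ell+R$. Also $\|\mathsf C_tH\|_F\le(2\Lambda+1)\sqrt{\chi(H)}$. Hence, for a universal $C_1$,

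$$\|H\|_F\le C_1\big(\sqrt{\chi(H)}+R\big).\tag{13}$$

*Step 2: each covering set is rarely hit.* Let $A\ge\max\{C_*,4C_1,1/\theta\}$ and $\rho\ge AR$. Fix one covering set, which we may take to be closed. Let $S$ consist of the $\omega\in\mathcal E$ for which some solution has its error in this set and satisfies $\rho/2\le\|H\|_F\le\rho$. By (11) and (13), such a solution has

$$\ell\le6\rho,\qquad\chi(H)\ge\rho^2/(16C_1^2).\tag{14}$$

With $\Delta=\theta\rho/\tau$, we claim that

$$\mathbb P(\omega\in S)\le3e^{-c_0m\Delta^2}.\tag{15}$$

Suppose not. By (4), some point lies within $\Delta$ of each of $S$, $iS$ and $-iS$. So there are $\omega\in S$ and $\omega_\pm\in\pm iS$ with $|\omega-\omega_\pm|\le2\Delta$.

Multiplication by $\pm i$ carries solutions and the subgradients in (10) to those of the rotated problem. Thus $\omega_\pm$ has corresponding objects $X_\pm,X_\pm^\star,W_\pm,H_\pm$ that obey (12) and (14), with $\|H_\pm\mp iH\|_F\le\theta\rho$. Moreover $\|X_\pm-X\|_F\le2\tau\Delta+2R\le4\theta\rho$. It follows that

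$$(1\mp i)H=X^\star-X_\pm^\star+D_\pm,\qquad\|D_\pm\|_F\le5\theta\rho.\tag{16}$$

The matrix $X_\pm^\star+\mathcal L(\omega-\omega_\pm)$ is feasible at $\omega$, and likewise with the roles reversed. Adding the two instances of (10) gives

$$\begin{aligned}\langle W-W_\pm,X^\star-X_\pm^\star\rangle&\le\langle\mathcal L^*W-\mathcal L^*W_\pm,\omega-\omega_\pm\rangle\\&\le(12\rho+2\tau\Delta)\,2\Delta\le28\theta\rho^2/\tau .\end{aligned}$$

Since $\langle W-W_\pm,X^\star\rangle\ge0$, we conclude that

$$\|X_\pm^\star\|_*-\langle W,X_\pm^\star\rangle\le28\theta\rho^2/\tau.\tag{17}$$

Consider the real-linear map $\mathcal JY=Y-WY^HW$. It has norm at most 2 for both the Frobenius and the nuclear norm, and $\mathcal JX^\star=0$. For a singular value decomposition $Y=\sum t_lx_ly_l^H$,

$$\mathcal JY=\sum_lt_l(x_l-Wy_l)y_l^H+W\sum_lt_ly_l(y_l-W^Hx_l)^H .$$

Hence $\|\mathcal JY\|_F^2\le8\sum_lt_l^2(1-\operatorname{Re}x_l^HWy_l)$. Put $M=\theta^{-1/2}$ and take $Y=\mathsf C_{M\tau}X_\pm^\star$. Then $t_l^2\le M\tau\,\sigma_l(X_\pm^\star)$, so (17) yields

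$$\|\mathcal J\mathsf C_{M\tau}X_\pm^\star\|_F\le15\theta^{1/4}\rho .$$

Assume $\theta$ is so small that $M\ge4\Lambda$. The scalar inequality $(\sigma-u)_+\le(\sigma-u/2)_+^2/(2u)$, together with (12) and (14), gives

$$\|\mathcal J\mathsf S_{M\tau}X_\pm^\star\|_*\le180\Lambda\theta^{1/2}\rho^2/\tau .$$

Now apply $\mathcal J$ to (16), and use the identity

$$4iH=(1+i)\mathcal J((1+i)H)-(1-i)\mathcal J((1-i)H).$$

We obtain $H=F+G$ with $\|F\|_F\le25\theta^{1/4}\rho$ and $\tau\|G\|_*\le180\Lambda\theta^{1/2}\rho^2$. Therefore

$$\chi(H)=\langle\mathsf C_\tau H,F+G\rangle\le(25\theta^{1/4}+180\Lambda\theta^{1/2})\rho^2 .$$

For a sufficiently small universal $\theta$, this contradicts (14). So (15) holds.

*Step 3: union bound.* We have $m\Delta^2=\theta^2d\rho^2/R^2$. Sum (15) over the covering sets and over $\rho=2^jAR$, $j\ge1$. The probability that $\mathcal E\cap\mathcal F$ occurs and some error exceeds $AR$ is at most

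$$3\sum_{j\ge1}\exp\big(C_*d-c_0\theta^24^jA^2d\big).$$

This is at most $e^{-d}$ when $A$ is large enough in terms of $C_*$. ∎

**Proof of Theorem 2.1**

Let $R$ be the expression in parentheses in (2). If $R=0$, then $X=X^\star=0$, so assume $R>0$. Let $N$ be the orthogonal complement of the $mn-d$ leading right singular vectors of $\mathcal A$. It has complex dimension $d$.

Let $\mathcal F=\{\|g\|_2\le c_1\sqrt n\}$. Since $H\in\mathcal Bg+K$, on $\mathcal F$ we have

$$\operatorname{dist}(H,N)\le c_1\eta+\epsilon/\alpha_{mn-d}\le CR .$$

The ball of radius $\rho$ in $N$ is covered by $(1+8/\theta)^{2d}$ balls of radius $\theta\rho/4$. Once $CR\le\theta\rho/4$, the concentric balls of radius $\theta\rho/2$ in $\mathbb C^{m\times n}$ cover all errors of norm at most $\rho$. Proposition 3.5 therefore applies with a universal $C_*$. ∎

**Proof of Corollary 2.2**

Let $d=\dim\ker\mathcal A$. The data determine the component of $X$ orthogonal to the kernel and are independent of the other component. So the infimum equals $d$. The cases $d=0$ and $d=mn$ are trivial.

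Otherwise, condition on $X^HX$, which makes $X$ randomly oriented, and write $\sigma=\|X\|$. For $d\le d'\le mn$, Theorem 2.1 gives

$$\mathbb P\big(\|H\|_F^2>C\sigma^2d'/m\big)\le3e^{-\min(d',m)} .$$

Also $\|H\|_F\le2\|X\|_*\le2n\sigma$ always holds. Summing the tail bound over $d\le d'\le\max(d,m)$ shows that the conditional mean of $\|H\|_F^2$ is at most

$$C\sigma^2d/m+Cn^2\sigma^2e^{-m}\le C\sigma^2d/m.$$

Finally, $\mathbb E\sigma^2\le Cm$. ∎

**Proof of Theorem 2.3**

We use the standard splitting of a singular value decomposition into consecutive blocks $Y^{(0)}=Y_l,Y^{(1)},\dots$ of $l$ terms [Can08], [LB09]. It satisfies

$$\sum_{j\ge1}\|Y^{(j)}\|_F\le\|Y\|_*/\sqrt l.\tag{18}$$

In case (b), put $X_0=X_r$ and $Z=X-X_r$. In both cases, let $\mathcal L$ and $f$ refer for now to the randomly oriented matrix $Z$. Set $R_0=\|Z\|_F+\eta$ and $q=\lceil p/m\rceil$.

Apply Corollary 3.4 with $\tau=R_0/\sqrt n$. By (3), the distance appearing there is at most $2R_0$. Thus, on $\mathcal E$, the decomposition satisfies

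$$\|Y''\|_F\le2\Lambda\tau\sqrt n+2\sqrt{5\Lambda}\,R_0\le CR_0 .$$

If $R_0=0$, then $f=0$ and we simply take $Y''=0$.

Let $\Pi$ project onto $(\ker\mathcal A\mathcal L)^\perp$, which has complex dimension at most $p$. Then $f(\omega)=f(\Pi\omega)\le R_0|\Pi\omega|$. By Lemma 3.1, $f(\omega)\le c_1\sqrt qR_0$ on an event $\mathcal F\subset\mathcal E$ of probability at least $1-2e^{-m}$. This event does not depend on $X_0$. We work on $\mathcal F$.

Let $Y^\circ$ solve P for the data $\mathcal AZ+\nu$, and let $Y=X^\star-X_0$. Then $Y$ is feasible for these data, and $\|X^\star\|_*\le\|X_0+Y^\circ\|_*\le\|X_0\|_*+f(\omega)$. Mirsky's inequality [Mir60] gives

$$\|X^\star\|_*\ge\sum_j|\sigma_j(X_0)-\sigma_j(Y)|\ge\|X_0\|_*+\|Y\|_*-2\|Y_r\|_* .$$

So Corollary 3.4 applies to $Y$ with $\gamma=2\|Y_r\|_*$, and to $Y^\circ$ with $\gamma=0$. Both $Y''$ and $Y^\circ$ have Frobenius norm at most $CR_0$ and nuclear norm at most $c_1\sqrt qR_0$. By (18) with $l=q$, their images under $\mathcal A$ have norm at most $C\beta R_0$. Since $\|\mathcal A(Y-Y^\circ)\|_2\le2\epsilon$ and $H=Y-Z$, we obtain

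$$\|H-Y'\|_F\le CR_0,\qquad\|\mathcal AY'\|_2\le2\epsilon+C\beta R_0,\qquad\|Y'\|_*\le\tfrac{40}{19}\|Y_r\|_* .\tag{19}$$

*(a)* Let $\delta=\delta_{2r}(\mathcal A)$. Polarization gives $|\langle\mathcal AB,\mathcal AB'\rangle|\le\delta\|B\|_F\|B'\|_F$ for distinct blocks $B,B'$ of $r$ terms. Expanding $\langle\mathcal AY'_r,\mathcal AY'\rangle$ and using (18), we get

$$(1-\delta)\|Y'_r\|_F\le\sqrt{1+\delta}\,\|\mathcal AY'\|_2+\delta\|Y'\|_*/\sqrt r .$$

Hence $\|Y_r'\|_F\le2\|\mathcal AY'\|_2+0.45\|Y'\|_*/\sqrt r$. On the other hand, (19) gives

$$\|Y'\|_*/\sqrt r\le\tfrac{40}{19}(\|Y_r'\|_F+CR_0).$$

Since $0.45\cdot\frac{40}{19}<1$, both $\|Y'_r\|_F$ and $\|Y'\|_*/\sqrt r$ are at most $C(\beta R_0+\epsilon)$. Their sum bounds $\|Y'\|_F$, and (19) proves (a).

*(b)* Let $R=\beta R_0+\|X\|_{[d/m]}+\epsilon$. As before, we may assume $R>0$. Let $\rho\ge C_*R$ with $C_*$ large, and consider an error with $\|H\|_F\le\rho$. By (19),

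$$\|Y'\|_F\le2\rho,\qquad\|Y'\|_*\le5\sqrt r\rho,\qquad\|\mathcal AY'\|_2\le CR .$$

Put $\widetilde{\mathcal A}=(\mathcal A,\mathcal A')$ and $l=C_0r$. By (18), every matrix $B$ satisfies

$$\|\widetilde{\mathcal A}B\|_2\le\sqrt{\tfrac32}\Big(\|B\|_F+\frac{\|B\|_*}{\sqrt l}\Big),\qquad\|B\|_F\le\sqrt2\|\widetilde{\mathcal A}B\|_2+\frac{3\|B\|_*}{\sqrt l}.$$

The first inequality places $\mathcal A'Y'$ in the ball of radius $9\rho$ in $\mathbb C^d$. Divide this ball into $e^{Cd}$ cells of diameter at most $\theta\rho/4$. By the second inequality and (19), two errors assigned to the same cell differ by at most

$$\sqrt2\,\theta\rho/4+30\rho/\sqrt{C_0}+CR .$$

This is at most $\theta\rho$ for large universal $C_0$ and $C_*$. Proposition 3.5, now applied to $X$ with the event $\mathcal F$, proves (b). ∎

**Proof of Proposition 2.4**

Let $P=\operatorname{diag}(I_r,0)$, $P'=I-P$, $a=20r/(n-r)$ and $H_0=-P+aP'$. Then $\sqrt r\le\|H_0\|_F\le\sqrt{2r}$. Define

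$$\mathcal AY=Y-\frac{\operatorname{Tr}(P'Y)}{20r}H_0 ,$$

and identify its range isometrically with $\mathbb C^{n^2-1}$. Its kernel is $\mathbb CH_0$. For $Y$ of rank at most $l$, the subtracted term has norm at most $\sqrt{2l/r}\,\|Y\|_F/20$. This gives the bounds on $\delta_{3r}$ and $\beta$.

Let $t=(n-r)/(1000r)>20$ and $X_0=tP$. Since $\mathbb E|\operatorname{Tr}(P'Q)|^2\le1$, we have $a|\operatorname{Tr}(P'Q)|\le r/10$ with probability at least $0.99$. The feasible matrices are

$$Y(s)=(t-s)P+Q+saP',\qquad s\in\mathbb C .$$

At $s=t$, the inequality $\|Y\|_*\le(n+\|Y\|_F^2)/2$ gives $\|Y(t)\|_*\le n+0.3tr$.

Now let $|s|\le t/2$. Deleting the off-diagonal blocks does not increase the nuclear norm, and $\|Q-P'QP'\|_*\le2r$. Therefore

$$\|Y(s)\|_*\ge r|t-s|-3r+\|Q+saP'\|_*\ge n+0.45tr-3r>n+0.3tr,$$

where we used $\|Q+saP'\|_*\ge\langle Q,Q+saP'\rangle$. Every solution thus has $|s|>t/2$. Its error is at least $t\sqrt r/2\ge n/(2001\sqrt r)$, while $\|X-X_r\|_F\le\|Q\|_F=\sqrt n$. ∎

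# 4 Conclusion

For randomly oriented matrices, nuclear norm minimization is stable in the Frobenius norm under every linear operator. Missing $d$ measurements costs at most a constant times the energy of $d/m$ leading singular values. This holds whether they are missing from a complete system or, for a low-rank matrix, from a restricted isometry.

The results assume Gaussian measurement noise, and we have not optimized the constants. One question remains open. When both sets of singular vectors are random, the minimum Frobenius norm solution has mean squared error $d\|X\|_F^2/(mn)$, where $d=\dim\ker\mathcal A$. Theorem 2.1 matches this up to a constant when $d$ is comparable to $mn$, or when $\|X\|_F^2$ is comparable to $n\|X\|^2$. We do not know whether nuclear norm minimization matches it for every spectrum and every $d$.

# References

[AY81] H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 81:89–96, 1981.

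[Can08] E.J. Candès. The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*, 346:589–592, 2008.

[CDD09] A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best $k$-term approximation. *Journal of the American Mathematical Society*, 22:211–231, 2009.

[CP11] E.J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57:2342–2359, 2011.

[CR09] E.J. Candès and B. Recht. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 9:717–772, 2009.

[CZ14] T.T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 60:122–132, 2014.

[DGT84] W.J. Davis, D.J.H. Garling, and N. Tomczak-Jaegermann. The complex convexity of quasi-normed linear spaces. *Journal of Functional Analysis*, 55:110–150, 1984.

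[FCRP08] M. Fazel, E.J. Candès, B. Recht, and P.A. Parrilo. Compressed sensing and robust recovery of low rank matrices. In *Asilomar Conference on Signals, Systems and Computers*, pages 1043–1047, 2008.

[FHB01] M. Fazel, H. Hindi, and S.P. Boyd. A rank minimization heuristic with application to minimum order system approximation. In *American Control Conference*, pages 4734–4739, 2001.

[KKM20] F. Krahmer, C. Kümmerle, and O. Melnyk. On the robustness of noise-blind low-rank recovery from rank-one measurements. arXiv:2010.12402, 2020.

[KPR23] G. Kur, E. Putterman, and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. In *Advances in Neural Information Processing Systems*, 2023.

[KS21] F. Krahmer and D. Stöger. On the convex geometry of blind deconvolution and matrix completion. *Communications on Pure and Applied Mathematics*, 74:790–832, 2021.

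[LB09] K. Lee and Y. Bresler. Guaranteed minimum rank approximation from linear observations by nuclear norm minimization with an ellipsoidal constraint. arXiv:0903.4742, 2009.

[Liu11] Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. arXiv:1103.2816, 2011.

[Mau91] B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1:188–197, 1991.

[Mir60] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11:50–59, 1960.

[MM13] E. Meckes and M. Meckes. Spectral measures of powers of random matrices. *Electronic Communications in Probability*, 18, no. 78, 2013.

[RFP10] B. Recht, M. Fazel, and P.A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52:471–501, 2010.

[Woj10] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Foundations of Computational Mathematics*, 10:1–13, 2010.
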